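# An Exponential Lower Bound for the Fischer-Burmeister Smoothing Method with Jacobian Consistent Parameter Control

Claude

*Autonomous unpublished manuscript*

Narushima, Ogasawara, and Hayashi proposed a smoothing Newton method for second-order cone complementarity problems. Its smoothing parameter is chosen to keep the Jacobian of the smoothed system close to the Clarke subdifferential of the original system. We show that, within their scheme, this requirement has an exponential cost.

For each choice of the algorithmic constants, we construct a $C^\infty$ monotone mixed problem in seven variables, with a unique solution and a level-bounded merit function. From an open set of starting points, every parameter rule meeting the requirement needs at least $\exp(\varepsilon^{-\gamma+o(1)})$ Newton steps to reach residual $\varepsilon$. Here $\gamma=\ln2/\ln(1/\eta)$, where $\eta$ is the reduction factor of the inner tolerance. The bound persists if outer iterations may end only with full Newton steps, and for that version the exponent $\gamma$ is optimal.

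If the consistency term is deleted from their rule, the number of steps becomes polynomial in $1/\varepsilon$ on every level-bounded monotone problem with a locally Lipschitz Jacobian. Quadratic convergence is retained under the original local assumptions.

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbf R^n$ be a product of second-order cones, with $\mathcal K^1=\mathbf R_+$, and let $F:\mathbf R^{2n+\ell}\to\mathbf R^{n+\ell}$. We study the second-order cone complementarity problem (SOCCP) of finding $v=(x,y,p)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad\langle x,y\rangle=0,\quad F(x,y,p)=0.\tag{1}$$

The Fischer-Burmeister function turns (1) into a nonsmooth equation $H_0(v)=0$. Smoothing methods apply Newton's method to smooth approximations $H_t$ and let $t$ tend to zero [1].

A well-established way to choose $t$ is to require that $\nabla H_t(v)$ be close to $\partial H_0(v)$ at the current point. This principle, Jacobian consistency, is due to Chen, Qi, and Sun [2]. It was developed for the Fischer-Burmeister function by Kanzow and Pieper [3], and for second-order cones in [4, 5]. Narushima, Ogasawara, and Hayashi [6] used it to design a method for (1). They proved global convergence and, under a nonsingularity assumption, quadratic convergence. Their residual is bounded by a geometric sequence in the number of outer iterations, but the cost of an outer iteration is not estimated.

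Complexity bounds are known for other smoothing schemes. Hotta, Inaba, and Yoshise [7] obtained a bound polynomial in $1/\varepsilon$ for monotone linear complementarity problems. Dai, Diao, Liu, and Zhang [8] obtained an interior-point type bound for symmetric cone programming. We are not aware of an earlier lower bound that isolates the cost of Jacobian consistency.

Let $N(\varepsilon)$ be the number of Newton equations solved before the residual reaches $\varepsilon$. Let $\eta$ be the reduction factor of the inner tolerance in [6], and put

$$\gamma:=\frac{\ln2}{\ln(1/\eta)}.$$

We consider problems that are monotone in the mixed sense, are level-bounded, and have a locally Lipschitz Jacobian (Assumption 1). Our results are the following.

(i) For given algorithmic constants, there are one such problem and an open set of starting points for which $N(\varepsilon)\ge\exp(\varepsilon^{-\gamma+o(1)})$ as $\varepsilon\to0$. This holds for the method of [6], and for the same method with any other Jacobian consistent rule (Theorem 6).

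(ii) The lower bound also covers the version in which outer iterations end only with full Newton steps. For that version, a Jacobian consistent rule achieves $N(\varepsilon)\le\exp(\varepsilon^{-\gamma+o(1)})$ on every problem in the class (Theorem 14).

(iii) Deleting the consistency term from the rule of [6] makes $N(\varepsilon)$ polynomial in $1/\varepsilon$ on every problem in the class, and preserves the quadratic convergence theorem (Theorem 15).

With the constants used in the experiments of [6], the comparison is between $\exp(\varepsilon^{-0.301\ldots+o(1)})$ and $O(\varepsilon^{-10}\ln^2(1/\varepsilon))$.

The main new ingredient is a pair of blocks that take turns approaching the kink of the Fischer-Burmeister function. Consistency then forces $t$ to be essentially squared in almost every outer iteration, while the residual decreases only linearly. We combine this with two known ideas: interpolating problem data along prescribed iterates, as in Cartis, Gould, and Toint [9], and using curvature to obstruct a line search, as in the Maratos effect [10]. The local analysis in (iii) uses joint semismoothness in $(t,v)$, following Qi, Sun, and Zhou [11].

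Section 2 recalls the method, and Section 3 gives estimates for the smoothed system. The lower bound is proved in Section 4 and the upper bounds in Section 5.

Norms are Euclidean or spectral, $\nabla$ denotes the transposed Jacobian, and $\partial$ denotes the Clarke subdifferential. The letters $c$ and $C$ denote positive constants whose values may change.

## 2. Some Preliminaries

### 2.1. The Smoothed Fischer-Burmeister Function

On one factor of $\mathcal K$, write $x=(x_0,\bar x)$. The Jordan product is $x\circ y=(\langle x,y\rangle,x_0\bar y+y_0\bar x)$, with identity $e=(1,0)$. The symmetric matrix $L_x$ is defined by $L_xy=x\circ y$. Its smallest and largest eigenvalues are $\lambda_1(x)=x_0-\|\bar x\|$ and $\lambda_2(x)=x_0+\|\bar x\|$. For $t\ge0$, set

$$w:=x^2+y^2,\qquad u_t:=(w+2t^2e)^{1/2},\qquad\phi_t(x,y):=x+y-u_t.$$

Applying these formulas to each block $(x^i,y^i)$, define

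$$H_t(v):=\begin{bmatrix}\phi_t(x,y)\\F(v)\end{bmatrix},\qquad\Psi_t:=\tfrac12\|H_t\|^2.$$

The spectral decomposition of $w$ gives

$$\|H_t(v)-H_{t'}(v)\|\le\sqrt{2m}\,|t-t'|.\tag{2}$$

We use three published facts.

- **(F1)** If $u$ and $u^2-x^2-y^2$ lie in the interior of a second-order cone, then $L_u^2-L_x^2-L_y^2$ is positive definite [1, Proposition 3.4].
- **(F2)** The function $\phi_0$ is globally Lipschitz and strongly semismooth [12, Corollary 3.3].
- **(F3)** For scalars, $|\phi_0(x,y)|\ge(2-\sqrt2)|\min\{x,y\}|$ [13].

**Assumption 1.** The Jacobian of $F$ is locally Lipschitz, and $\Psi_0$ has bounded level sets. Moreover, the problem is monotone in the mixed sense: at every $v$, we have $\operatorname{rank}\nabla_pF(v)=\ell$ and

$$\nabla F(v)^\top(d_x,d_y,d_p)=0\quad\Longrightarrow\quad\langle d_x,d_y\rangle\ge0.$$

### 2.2. Algorithm

The following is [6, Algorithm 13], with the parameter rule left open. We write

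$$\delta_k:=\|H_0(v^{(k)})\|,\qquad\beta_k:=\beta_0\eta^k.$$

**Algorithm 1.**

*Step 0.* Fix $\eta,\rho\in(0,1)$, $\sigma\in(0,1/2)$, $\beta_0>0$, and $v^{(0)}$. Put $t_0:=\delta_0$ and $k:=0$.

*Step 1.* Stop if $\delta_k=0$. Otherwise put $v:=v^{(k)}$.

*Step 2.1.* Solve $\nabla H_{t_k}(v)^\top d=-H_{t_k}(v)$.

*Step 2.2.* If $\|H_{t_k}(v+d)\|\le\beta_k$, put $v^{(k+1)}:=v+d$ and go to Step 3.

*Step 2.3.* Take the largest $\tau\in\{1,\rho,\rho^2,\ldots\}$ with $\Psi_{t_k}(v+\tau d)\le(1-2\sigma\tau)\Psi_{t_k}(v)$. Replace $v$ by $v+\tau d$.

*Step 2.4.* If $\|H_{t_k}(v)\|\le\beta_k$, put $v^{(k+1)}:=v$ and go to Step 3. Otherwise return to Step 2.1.

*Step 3.* Increase $k$ by one, choose $t_k>0$ if $\delta_k>0$, and return to Step 1.

In the *full-step version*, Step 2.4 always returns to Step 2.1. In both versions, $N(\varepsilon)$ is the number of executions of Step 2.1 before the first outer iterate with $\delta_k\le\varepsilon$.

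For constants $\kappa,\hat\kappa>0$, $r>1$, and $\bar\eta\in(0,\eta]$, the rule of [6] is

$$t_k=\min\{\kappa\delta_k^r,\ t_0\bar\eta^k,\ \bar t(x^{(k)},y^{(k)},\hat\kappa\delta_k)\}.\tag{3}$$

The function $\bar t$ is designed so that, by [6, (53)],

$$\operatorname{dist}\big(\nabla H_{t_k}(v^{(k)}),\partial H_0(v^{(k)})\big)\le\hat\kappa\delta_k\qquad(k\ge1).\tag{4}$$

Our lower bound needs much less than (4).

**Definition 2.** Let $\bar\delta>0$. A run is *$\bar\delta$-consistent* if the left side of (4) is at most $1/30$ whenever $k\ge1$ and $0<\delta_k\le\bar\delta$.

Every run satisfying (4) is $\bar\delta$-consistent with $\bar\delta=1/(30\hat\kappa)$.

## 3. The Smoothed System and Its Properties

For $t>0$, put $a:=u_t-x$ and $b:=u_t-y$ in each block. Differentiating $u_t^2=w+2t^2e$ gives

$$D\phi_t(d_x,d_y)=L_{u_t}^{-1}(a\circ d_x+b\circ d_y)=d_x+d_y-G_t(d_x,d_y),\tag{5}$$

where $G_t:=L_{u_t}^{-1}[L_x\ \ L_y]$. By (F1) and continuity,

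$$L_{u_t}^2\succeq L_{u_0}^2+2t^2I\succeq L_x^2+L_y^2+2t^2I.$$

Consequently,

$$G_tG_t^\top\preceq I-2t^2L_{u_t}^{-2}.\tag{6}$$

**Lemma 3.** *Suppose that Assumption 1 holds. Let $\Omega$ be compact and convex, and let $T>0$. There is $C$ such that, for $0<t\le T$ and $v,v+d\in\Omega$, the matrix $\nabla H_t(v)$ is nonsingular and*

$$\|\nabla H_t(v)^{-1}\|\le Ct^{-2},\qquad\|H_t(v+d)-H_t(v)-\nabla H_t(v)^\top d\|\le Ct^{-1}\|d\|^2.$$

*Proof.* Let $d\in\ker\nabla F(v)^\top$. Assumption 1 gives $\|d_p\|\le C\|(d_x,d_y)\|$ and $\|d_x+d_y\|\ge\|(d_x,d_y)\|$. By (6), $\|G_t\|\le1-ct^2$ on $\Omega$. Hence (5) yields

$$\|D\phi_t(d_x,d_y)\|\ge ct^2\|d\|.$$

In particular, the kernel has dimension at most $n$. Thus $\nabla F(v)^\top$ has full row rank, and its smallest singular value is bounded away from zero on $\Omega$.

Now split an arbitrary $d$ as $d'+d''$, with $d'$ in the kernel and $d''$ orthogonal to it. Then

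$$\|d''\|\le C\|\nabla H_t(v)^\top d\|,\qquad ct^2\|d'\|\le\|\nabla H_t(v)^\top d\|+C\|d''\|.$$

This proves the first estimate.

Along a line with direction $d$, we have $u_t\circ u_t''=d_x^2+d_y^2-(u_t')^2$. Since $\|u_t'\|\le\|d\|$ and $\|L_{u_t}^{-1}\|\le1/(\sqrt2t)$, it follows that $\|u_t''\|\le C\|d\|^2/t$. Together with the Lipschitz continuity of $\nabla F$ on $\Omega$, this proves the second estimate. □

The next identity underlies both the lower bound and its sharpness.

**Lemma 4.** *Let $d$ be the Newton direction for $H_t$ at $v$, and let $v^+=v+d$. In each block,*

$$a\circ x^++b\circ y^+=2t^2e,\tag{7}$$

*and $w^+:=(x^+)^2+(y^+)^2$ satisfies $\lambda_1(w^+)\ge2t^4/\|(a,b)\|^2$.*

*Proof.* By (5), the left side of (7) equals

$$a\circ x+b\circ y-u_t\circ\phi_t=u_t^2-x^2-y^2=2t^2e.$$

Let $z=\frac12(1,\bar z)$ be a spectral vector of $w^+$ for $\lambda_1(w^+)$, with $z=1/2$ for a scalar block. Then $O\preceq L_z\preceq I$ and $\langle w^+,z\rangle=\lambda_1(w^+)/2$. Therefore

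$$\|L_zx^+\|^2+\|L_zy^+\|^2\le\langle x^+,L_zx^+\rangle+\langle y^+,L_zy^+\rangle=\lambda_1(w^+)/2.$$

Taking the inner product of (7) with $z$ gives $t^2=\langle a,L_zx^+\rangle+\langle b,L_zy^+\rangle$. The Cauchy-Schwarz inequality completes the proof. □

**Lemma 5.** *Let $t>0$.*

(a) *If $\lambda:=\min_i\lambda_1(w^i)>0$, then $H_0$ is continuously differentiable near $v$, and $\|\nabla H_t(v)-\nabla H_0(v)\|\le t^2/\lambda$.*

(b) *If a scalar block has $x^i=y^i=\omega>0$ and $\operatorname{dist}(\nabla H_t(v),\partial H_0(v))\le1/30$, then $t<\omega/3$.*

*Proof.* (a) The square root is smooth in the interior of the cone. In each block,

$$G_t-G_0=L_{u_t}^{-1}L_{u_0-u_t}G_0.$$

The three factors have norms at most $\lambda^{-1/2}$, $t^2\lambda^{-1/2}$, and $1$.

(b) Consider the entry corresponding to $\partial\phi^i/\partial x^i$. It equals $1-1/\sqrt2$ in every element of $\partial H_0(v)$, and $1-\omega/\sqrt{2\omega^2+2t^2}$ in $\nabla H_t(v)$. If $t\ge\omega/3$, these differ by at least $(1-3/\sqrt{10})/\sqrt2>1/30$. □

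## 4. An Exponential Lower Bound

**Theorem 6.** *Fix $\eta,\rho,\sigma,\beta_0$, and $\bar\delta$. There is an instance of (1) with $\mathcal K=\mathbf R_+^3$, $\ell=1$, and $F\in C^\infty$ that satisfies Assumption 1, has a unique solution, and has the following property. For some nonempty open set $U\subset\mathbf R^7$ and constants $C,\varepsilon_0>0$, every $\bar\delta$-consistent run of either version of Algorithm 1 starting in $U$ satisfies*

$$\ln N(\varepsilon)\ge\varepsilon^{-\gamma}\exp\big(-C\sqrt{\ln(1/\varepsilon)}\big)\qquad(0<\varepsilon\le\varepsilon_0).\tag{8}$$

In view of Lemma 3, this instance satisfies all the assumptions (A1)–(A3) of the global convergence theorem in [6].

### 4.1. Construction

Write $x=(x_1,x_2,x_3)$ and $y=(y_1,y_2,y_3)$. The instance has the form

$$F(x,y,p)=\begin{bmatrix}f(x_1)-y_1\\x_2+g_2(x_1)-y_2\\x_3+g_3(x_1)-y_3\\p-h(x_1)\end{bmatrix}.\tag{9}$$

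The function $f$ leads $x_1$ through a sequence of nodes, while $g_2$ and $g_3$ make $t$ collapse. At some nodes $f$ has a plateau, on which the curvature of $h$ forces very short steps.

**Constants and nodes.** Put

$$\nu:=\frac{\min\{1-\eta,1-\rho\}}{40},\qquad\Lambda:=\frac8{\eta^2},\qquad\theta:=\frac{\eta^2\nu}{11\Lambda}.$$

For $j\ge0$, define

$$P_j:=2-\frac1{j+2},\qquad\Delta_j:=P_{j+1}-P_j=\frac1{(j+2)(j+3)},\qquad s_j(\xi):=\frac{\xi-P_j}{\Delta_j}.$$

Note that $\Delta_{j+1}\le\Delta_j\le2\Delta_{j+1}$.

The plateau indices are $\mathcal P:=\{i^2:i\ge i_0\}$. With $B_j:=\beta_0\eta^{j-1-\sqrt j}$, choose $i_0\ge6$ so large that, for all $j\in\mathcal P$,

$$2^{j-5\sqrt j}\ge2\log_2\frac1{\eta^3\theta},\qquad2B_j\le\bar\delta,\qquad\frac{8B_j}{\eta^{j/2}\Delta_j^2}\le\frac1{400}.\tag{10}$$

Let $J(j)$ be the number of elements of $\mathcal P$ not exceeding $j$. Call $j$ *active* if $j\ge1$ and none of $j-1,j,j+1$ belongs to $\mathcal P$.

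Fix a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Choose $\mu>0$ so small that

$$3\Lambda^2\mu\le\nu,\qquad21\Lambda\mu\le\min\{\beta_0,\bar\delta\},\qquad\Big(\frac{\Lambda\max|\chi'|}{\nu}\Big)^2\sup_j\frac{\mu\eta^j}{\Delta_j}\le1.\tag{11}$$

Define $\alpha_0:=\mu$. Set $\alpha_{j+1}:=\eta\alpha_j$ for $j\notin\mathcal P$, and $\alpha_{j+1}:=\theta\alpha_j$ for $j\in\mathcal P$.

**The function $f$.** Prescribe the affine pieces

$$f=\begin{cases}-\alpha_j(1-s_j)&\text{on }|s_j|\le2\nu,\quad j\notin\mathcal P,\\-\alpha_j&\text{on }-2\nu\le s_j\le2/5,\quad j\in\mathcal P,\\-\alpha_j(1-s_j)&\text{on }1/2\le s_j\le1-4\nu,\quad j\in\mathcal P.\end{cases}\tag{12}$$

Extend the piece for $j=0$ to $-\infty$. We call the first and third kinds of pieces *ramps*. The line containing the ramp of index $j$ has its zero at $P_{j+1}$.

Each gap between consecutive pieces lies in some $[P_j,P_{j+1}]$. Its length is at least $2\nu\Delta_j$, the required increase of $f$ across it is between $2\nu\alpha_j$ and $\alpha_j$, and the adjacent slopes are at most $2\alpha_j/\Delta_j$.

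To define $f'$ on the gap, cut off the two adjacent slopes smoothly within distance $\nu\Delta_j/2$ of the endpoints. This contributes at most $2\nu\alpha_j$ to the integral. Then add a nonnegative multiple of a bump supported in the gap to obtain the required increase. Using rescalings of fixed cutoffs and a fixed bump, we get $f'\ge0$ and

$$|f^{(k)}|\le C_k\alpha_j\Delta_j^{-k}\quad\text{on }[P_j,P_{j+1}].$$

Since $\alpha_j\le\mu\eta^j$, all derivatives tend to zero as $\xi\uparrow2$. Complete $f$ to a nondecreasing $C^\infty$ function by setting $f(2)=0$ and $f(\xi)=(\xi-2)\exp(-1/(\xi-2))$ for $\xi>2$.

**The functions $g_2$, $g_3$, and $h$.** Put

$$g_i:=\sum_{\substack{j\text{ active}\\j\equiv i\ (\mathrm{mod}\ 2)}}2\Lambda\alpha_j\,\chi(s_j/\nu)\qquad(i=2,3).$$

Fix a nonnegative $C^\infty$ function $\psi$ that equals one on $[1/10,6/10]$ and vanishes outside $[1/20,7/10]$. Define $h$ by

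$$h(0)=h'(0)=0,\qquad h'':=\sum_{j\in\mathcal P}\eta^{j/2}\psi(s_j).$$

These functions are $C^\infty$, because the amplitudes of the bumps decay exponentially and their widths only polynomially.

**Proposition 7.** *Problem (9) satisfies Assumption 1 and has a unique solution.*

*Proof.* The rank condition is clear. At any point, at most one $g_i'$ is nonzero. If one is, then $f'=\alpha_j/\Delta_j$ for the corresponding $j$, and (11) gives $(g_i')^2\le4f'$. Thus, on the kernel of $\nabla F^\top$,

$$\langle d_x,d_y\rangle=f'd_{x_1}^2+\sum_{i=2}^3(d_{x_i}^2+g_i'd_{x_1}d_{x_i})\ge\Big(f'-\frac14\sum_{i=2}^3(g_i')^2\Big)d_{x_1}^2\ge0.$$

On a level set of $\Psi_0$, each $\min\{x_i,y_i\}$ is bounded by (F3). So are $y_1-f(x_1)$, $y_2-x_2$, and $y_3-x_3$. Since $f(\xi)\to\infty$ as $\xi\to\infty$, the vector $x$ is bounded, and hence so are $y$ and $p$.

At a solution, $f(x_1)\ge0$ forces $x_1\ge2$. Complementarity then gives $x=(2,0,0)$, $y=0$, and $p=h(2)$, which is a solution. □

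### 4.2. Collapse of the Smoothing Parameter

From now on, an *iterate* is any inner or outer iterate. The symbols $t$ and $\beta$ denote the parameters used for the step from that iterate. We write

$$v^+=v+d,\qquad v'=v+\tau d,\qquad R(v):=p-h(x_1),$$

where $v'$ is the next iterate. The step is *full* if $\tau=1$. In block $i$, we write $u_i,a_i,b_i$ for $u_t,a,b$. These are positive scalars.

**Lemma 8.** *Suppose that $1\le x_1\le2$, $|y_1|\le1/2$, and $g_2'(x_1)=g_3'(x_1)=0$. Put $Q:=y_1^2+t^2$.*

(a) *We have $|y_1'|\le(1-\tau)|y_1|+4\tau Q+2Q|x_1'-x_1|$. If $f(x_1)<-2Q$, then $x_1'>x_1$.*

(b) *If $x_1$ is on the ramp of index $j$, then $|s_{j+1}(x_1^+)|\le8Q/\alpha_j$.*

(c) *For $i=2,3$, the number $\omega_i:=2t^2/(a_i+b_i)$ satisfies $0<\omega_i\le4t^2/u_i\le3t$, and*

$$y_i^+-x_i^+=g_i(x_1),\qquad|x_i^+|+|y_i^+|\le2\omega_i+g_i(x_1).$$

*If $g_i(x_1)=0$, then $x_i^+=y_i^+=\omega_i$.*

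(d) *We have*

$$R(v')=(1-\tau)R(v)-\int_{x_1}^{x_1'}(x_1'-\xi)h''(\xi)\,d\xi.$$

*Proof.* We have $a_1=(y_1^2+2t^2)/(u_1+x_1)\le Q/x_1$ and $b_1\ge1/2$. By (7) and the linearization of the first row of (9),

$$y_1^+=\frac{2t^2-a_1x_1-a_1d_{x_1}}{b_1},\qquad d_{x_1}=\frac{2t^2-a_1x_1-b_1f(x_1)}{a_1+b_1f'(x_1)}.$$

These formulas give (a). On the ramp of index $j$, they give

$$x_1^+-P_{j+1}=\frac{2t^2-a_1P_{j+1}}{a_1+b_1\alpha_j/\Delta_j}.$$

The numerator has absolute value at most $2Q$, and (b) follows.

For $i=2,3$, the linearized equation is $y_i^+-x_i^+=g_i(x_1)$. Together with (7), it yields

$$x_i^+=\omega_i-\frac{b_i}{a_i+b_i}g_i(x_1),\qquad y_i^+=\omega_i+\frac{a_i}{a_i+b_i}g_i(x_1).$$

Now (c) follows from $a_i+b_i\ge(2-\sqrt2)u_i\ge u_i/2$ and $u_i\ge\sqrt2t$. Part (d) is Taylor's formula for the last row of (9). □

We next define the sequence that will bound the smoothing parameter:

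$$\zeta_0:=2\mu,\qquad\zeta_{j+1}:=\begin{cases}\zeta_j^2/(\Lambda\alpha_{j-1})&\text{if }j-1\text{ and }j\text{ are active},\\\zeta_j&\text{otherwise}.\end{cases}$$

**Lemma 9.** *For all $j$, we have $\zeta_j\le\Lambda\alpha_j/4<10^{-3}$. For $j\in\mathcal P$,*

$$\zeta_{j-1}=\zeta_j=\zeta_{j+1}\le\min\{\nu\alpha_j,\ 2^{-2^{j-5\sqrt j}}\}.$$

*Proof.* Put $E_j:=\log_2(\Lambda\alpha_j/\zeta_j)$. Then $E_0>E_1>E_2=2$. We prove by induction that

$$E_j\ge\max\{2,\ 2^{j-1-5J(j)}\}\qquad(j\ge2).\tag{13}$$

If $j-1$ and $j$ are active, then $\alpha_{j-1}\alpha_{j+1}=\alpha_j^2$. Hence $E_{j+1}=2E_j$, which preserves (13).

The remaining updates occur in groups of four, leading from index $j-1$ to $j+3$ with $j\in\mathcal P$. During such a group, $\zeta$ is constant and $E$ decreases by $\log_2(1/(\eta^3\theta))$ in total. Since $J(j)\le\sqrt j-1$, the induction hypothesis gives $E_{j-1}\ge2^{j-5\sqrt j}$. By (10), for $j\le i\le j+3$,

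$$E_i\ge E_{j-1}/2\ge\max\{2,\ 2^{j+2-5J(j)}\}.$$

This proves (13). The first assertion follows from $E_j\ge2$ and (11). For $j\in\mathcal P$, (13) and (10) give $E_j\ge2^{j-5\sqrt j}\ge\log_2(\Lambda/\nu)$. As $\Lambda\alpha_j\le1$, the second assertion follows. □

Lemma 8(b), Lemma 9, and (11) show that

$$x_1\text{ on the ramp of index }j,\quad Q\le5\zeta_j^2\quad\Longrightarrow\quad|s_{j+1}(x_1^+)|\le\nu.\tag{14}$$

We say that a run is *in state $j$* at an iterate if the following conditions hold.

- **(S1)** $|s_j(x_1)|\le\nu$, $|y_1|\le\zeta_j$, and $t\le\zeta_j$.
- **(S2)** If $j\ge1$, then $y_i-x_i=g_i(P_{j-1})$ for $i=2,3$. When this value is zero, $0<x_i\le3\zeta_{j-1}$.
- **(S3)** $21\Lambda\alpha_j\le\beta\le\beta_0\eta^{j-J(j-1)}$.
- **(S4)** If $j\in\mathcal P$, then $R(v)=0$ and $\|H_t(v)\|\le\beta/\eta$.

Let

$$U:=\{v:\ |s_0(x_1)|<\nu,\ |y_1|<2\mu,\ \|H_0(v)\|<2\mu\}.$$

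This open set contains the point $x=(3/2,0,0)$, $y=0$, $p=0$. Every run starting in $U$ begins in state $0$.

**Lemma 10.** *If a $\bar\delta$-consistent run is in state $j\notin\mathcal P$, then its next iterate is in state $j+1$.*

*Proof.* Put $A:=\Lambda\alpha_j$, so that $\zeta_j\le A/4$. By (14), $|s_{j+1}(x_1^+)|\le\nu$. Lemma 8(a) with $\tau=1$, Lemma 9, and (11) give

$$|y_1^+|\le12\zeta_j^2\le\min\{\zeta_j,\zeta_{j+1}\}.$$

Since $h$ is affine between $x_1$ and $x_1^+$, we have $R(v^+)=0$. For any $t'\in[0,\zeta_j]$ and $i=2,3$, the other components of $H_{t'}(v^+)$ satisfy

$$\begin{aligned}|\phi_{t'}(x_1^+,y_1^+)|&\le|y_1^+|+(y_1^+)^2+t'^2\le A/2,\\|f(x_1^+)-y_1^+|&\le2\alpha_{j+1}+\zeta_j\le A/2,\\|\phi_{t'}(x_i^+,y_i^+)|&\le2(|x_i^+|+|y_i^+|)+\sqrt2t'\le8A,\\|x_i^++g_i(x_1^+)-y_i^+|&=|g_i(P_{j+1})-g_i(P_j)|\le2A.\end{aligned}\tag{15}$$

Thus $\|H_{t'}(v^+)\|\le21A\le\min\{\beta,\bar\delta\}$. Step 2.2 accepts $v^+$, and the new tolerance is $\eta\beta$. Taking $t'=0$ shows that the consistency condition applies at $v^+$.

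For at least one $i\in\{2,3\}$, we have $g_i(P_j)=0$. For each such $i$, Lemmas 8(c) and 5(b) show that the new smoothing parameter is less than $\omega_i/3\le\zeta_j$.

If $j-1$ and $j$ are active, take $i\equiv j-1\pmod2$. Then $g_i(P_j)=0$, whereas $y_i-x_i=2\Lambda\alpha_{j-1}$ by (S2). Hence $u_i\ge\sqrt2\Lambda\alpha_{j-1}$, and

$$\frac{\omega_i}3\le\frac{4\zeta_j^2}{3\sqrt2\Lambda\alpha_{j-1}}\le\zeta_{j+1}.$$

This proves (S1) for $j+1$ in both cases. Condition (S2) follows from Lemma 8(c), and (S3) from $\alpha_{j+1}=\eta\alpha_j$. Condition (S4) follows from $R(v^+)=0$ and the bound on $\|H_{t'}(v^+)\|$. □

### 4.3. Crossing a Plateau

**Lemma 11.** *Suppose that a $\bar\delta$-consistent run is in state $j\in\mathcal P$.*

(a) *Either it reaches state $j+1$, with $-\nu\le s_j(x_1)\le1-4\nu$ at all intermediate iterates, or it stays in this interval forever.*

(b) *If $s_j(x_1)\ge3/10$ first holds after $M$ further steps, then $f(x_1)=-\alpha_j$ at all these iterates, and*

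$$M^5\ge\frac{\eta^j\Delta_j^4}{2\cdot10^4\,\zeta_j}.\tag{16}$$

*Proof.* Write $s=s_j(x_1)$, $\zeta=\zeta_j$, and $B=B_j$. Let $\xi_0$ be the value of $x_1$ in state $j$.

(a) We claim that the following conditions hold until a full step is taken from the ramp:

$$\begin{gathered}-\nu\le s\le1-4\nu,\qquad|y_1|\le\zeta+10\zeta^2(x_1-\xi_0)\le2\zeta,\\0<x_i=y_i\le3\zeta\quad(i=2,3),\qquad t\le\zeta,\\\|H_t(v)\|\le2B,\qquad2\eta\nu\alpha_j\le\beta\le B.\end{gathered}\tag{17}$$

They hold initially by (S1)–(S4) and Lemma 9. Suppose that they hold at $v$. Then $Q\le5\zeta^2$ and $f(x_1)\le-4\nu\alpha_j<-2Q$. Thus $s':=s_j(x_1')>s$.

Every step either decreases $\|H_t\|$ or ends with $\|H_t\|\le\beta$. Hence $\|H_t(v')\|\le2B$. Let $q$ be the length of $[s,s']\cap[1/10,6/10]$. Since $h''\ge0$, Lemma 8(d) gives

$$\tfrac12\eta^{j/2}\Delta_j^2q^2\le|R(v)|+|R(v')|\le4B.\tag{18}$$

By (10), $q\le1/20$. There are three cases.

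*Case 1: $s<1/2$.* The bound on $q$ gives

$$s'\le\max\{s,1/10\}+1/20<11/20.\tag{19}$$

*Case 2: $1/2\le s\le7/10$.* The iterate is on the ramp, so $s_j(x_1^+)\le1+\nu$ by (14). If the step is not full, then $\tau\le\rho$, and

$$s'\le1-(1-\rho)(1-s)+\nu\le1-11\nu.$$

*Case 3: $s>7/10$.* The iterate is on the ramp, and $h$ is affine between $x_1$ and $x_1^+$. Hence $R(v^+)=0$. Also $|y_1^+|\le30\zeta^2\le\zeta$, and $g_2,g_3$ vanish at both points. Since $\zeta=\zeta_{j+1}$, the estimates (15) hold with $A=\Lambda\alpha_{j+1}$. Therefore

$$\|H_t(v^+)\|\le21\Lambda\theta\alpha_j\le2\eta^2\nu\alpha_j\le\beta,$$

and Step 2.2 accepts the full step.

Thus $s'\le1-4\nu$ unless a full step is taken from the ramp. Lemma 8(a) gives

$$|y_1'|\le\max\{|y_1|,\zeta\}+10\zeta^2(x_1'-x_1),$$

which preserves the bound on $y_1$. By Lemma 8(c), each new pair $(x_i',y_i')$, $i=2,3$, is a convex combination of $(x_i,x_i)$ and $(\omega_i,\omega_i)$. Hence $0<x_i'=y_i'\le3\zeta$.

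Suppose that the step ends an outer iteration. Then $\|H_t(v')\|\le\beta\le B$. By (S3) and Lemma 9, $\sqrt6\zeta\le B$, so (2) gives

$$\|H_{t'}(v')\|\le2B\le\bar\delta\qquad(0\le t'\le\zeta).$$

Lemma 5(b) now shows that the new parameter is at most $\zeta$. If $s'\le1-4\nu$, then also

$$\beta\ge|f(x_1')-y_1'|\ge4\nu\alpha_j-2\zeta\ge2\nu\alpha_j.$$

The new tolerance is then at least $2\eta\nu\alpha_j$. This proves (17).

After a full step from the ramp, (14) and the preceding estimates give (S1) and (S2) for $j+1$. The tolerance is at least $2\eta^2\nu\alpha_j\ge21\Lambda\alpha_{j+1}$. The upper bound in (S3) is unchanged because $J(j)=J(j-1)+1$, and (S4) is vacuous. The run is therefore in state $j+1$.

(b) Let $v_0,\ldots,v_M$ be the iterates in question. By (19), all have $s\le7/20$, so they lie on the plateau. A full step from the plateau would give $y_1^+=-\alpha_j$, contrary to (17). Thus all $M$ steps come from Step 2.3 and decrease the current merit function.

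At each of these iterates and for every $t'\in[0,\zeta]$, (17) gives

$$|\phi_{t'}(x_1,y_1)|\le3\zeta,\qquad|\phi_{t'}(x_i,y_i)|\le6\zeta\quad(i=2,3).$$

The second and third components of $F$ vanish. Therefore

$$\big|\,\|H_{t'}(v)\|^2-\alpha_j^2-R(v)^2\,\big|\le4\alpha_j\zeta+85\zeta^2\le\zeta.$$

It follows that each step increases $R^2$ by at most $2\zeta$. Since $R(v_0)=0$, we have $|R(v_i)|\le\sqrt{2M\zeta}$ for $0\le i\le M$.

The lengths $q$ in (18) sum to at least $1/5$ over these steps. One of them is therefore at least $1/(5M)$, and (18) gives

$$\frac{\eta^{j/2}\Delta_j^2}{50M^2}\le2\sqrt{2M\zeta}.$$

Squaring proves (16). □

*Proof of Theorem 6.* If $x_1\ge1$ and $\|H_0(v)\|\le\varepsilon<1/2$, then (F3) gives $|y_1|\le2\varepsilon$. Hence $|f(x_1)|\le3\varepsilon$.

For small $\varepsilon$, let $j$ be the largest element of $\mathcal P$ with $\alpha_j>3\varepsilon$. Consider a $\bar\delta$-consistent run starting in $U$. By Lemmas 10 and 11, all iterates up to the first one with $s_j(x_1)\ge3/10$ satisfy $x_1\ge1$ and $f(x_1)\le-\alpha_j$. None has residual at most $\varepsilon$. Thus either $N(\varepsilon)=\infty$, or $N(\varepsilon)\ge M$ with $M$ as in (16). By Lemma 9,

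$$\ln N(\varepsilon)\ge\frac{\ln2}5\,2^{j-5\sqrt j}-Cj.$$

Finally, $\mu\eta^i\theta^{\sqrt i}\le\alpha_i\le\mu\eta^i$ for all $i$, and the next element of $\mathcal P$ is $j+2\sqrt j+1$. The choice of $j$ therefore implies

$$j=\frac{\ln(1/\varepsilon)}{\ln(1/\eta)}+O\big(\sqrt{\ln(1/\varepsilon)}\big).$$

Substitution proves (8), with constants independent of the run. □

**Remark 12.** The solution of (9) is singular, but the same delay can precede quadratic convergence. Given $\varepsilon$, choose $j$ as in the proof. Beyond the plateau of index $j$, replace $g_2,g_3$ by zero and $f$ by $-\alpha_j+\max\{f,0\}$. The resulting problem is $C^\infty$ and satisfies Assumption 1. The argument up to (16) is unaffected, so (8) holds for this $\varepsilon$.

At the new solution, $x_1>2$, $y_1=0$, and $f'(x_1)>0$. After eliminating $d_y$ and $d_p$, the Newton matrix is triangular. Its first diagonal entry tends to $f'(x_1)$, and the other two are at least $2-\sqrt2$. Hence [6, Theorem 28] applies, and rule (3) with $r\ge2$ eventually converges quadratically on this problem.

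## 5. Upper Bounds

Throughout this section, Assumption 1 holds and $\delta_0>0$. Constants may depend on the problem, the algorithmic constants, and $v^{(0)}$.

**Lemma 13.** *Suppose that $t_k\le t_0\eta^k$ for all $k$. In either version of Algorithm 1, the iterates are bounded, $\delta_k\le C\eta^k$, and outer iteration $k$ solves at most*

$$Ct_k^{-5}\ln\Big(2+\frac1{t_k\beta_k}\Big)$$

*Newton equations.*

*Proof.* By (2), $\delta_{k+1}\le\beta_k+\sqrt{2m}\,t_k\le C\eta^{k+1}$. Since Step 2.3 decreases $\Psi_{t_k}$, all iterates lie in one level set of $\Psi_0$. Apply Lemma 3 on a ball containing the unit neighborhood of that set.

With $t=t_k$, we obtain $\|d\|\le Ct^{-2}\|H_t(v)\|$. For $0<\tau\le1$ with $\tau\|d\|\le1$, we also obtain

$$\|H_t(v+\tau d)\|\le(1-\tau)\|H_t(v)\|+Ct^{-5}\tau^2\|H_t(v)\|^2.\tag{20}$$

If $\tau\le ct^5$, then $\tau\|d\|\le1$ and the right side is at most $(1-2\sigma\tau)\|H_t(v)\|$. This implies the test in Step 2.3. Thus, after decreasing $c$, every line search multiplies $\Psi_t$ by at most $1-ct^5$.

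By (20), Step 2.2 succeeds once $\|H_t(v)\|\le ct^{5/2}\min\{1,\sqrt{\beta_k}\}$. The stated count follows. □

In particular, $\delta_k>\varepsilon$ implies

$$k\le\frac{\ln(C/\varepsilon)}{\ln(1/\eta)},\qquad\min\{\kappa\delta_k^r,t_0\bar\eta^k\}\ge c\varepsilon^{r_*},\qquad\text{where }r_*:=\max\Big\{r,\frac{\ln\bar\eta}{\ln\eta}\Big\}.\tag{21}$$

Here and below, $0<\varepsilon\le1/2$.

### 5.1. Sharpness of the Exponent

Let $\lambda^{(k)}$ be the value of $\min_i\lambda_1(w^i)$ at $v^{(k)}$.

**Theorem 14.** *Under Assumption 1, the full-step version with*

$$t_k=\min\Big\{\kappa\delta_k^r,\ t_0\bar\eta^k,\ \sqrt{\hat\kappa\delta_k\lambda^{(k)}}\Big\}\qquad(k\ge1)$$

*is well defined and satisfies (4). Moreover,*

$$N(\varepsilon)\le\exp\big(C\varepsilon^{-\gamma}\ln(1/\varepsilon)\big).$$

*Consequently, on the instance of Theorem 6 with $\bar\delta=1/(30\hat\kappa)$, every starting point in $U$ gives*

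$$\lim_{\varepsilon\to0}\frac{\ln\ln N(\varepsilon)}{\ln(1/\varepsilon)}=\gamma.$$

*Proof.* Each $v^{(k+1)}$ is obtained by a full step from a point in a fixed bounded set. Lemma 4 gives $\lambda^{(k+1)}\ge ct_k^4$. Thus $t_{k+1}>0$ whenever $\delta_{k+1}>0$, and (4) follows from Lemma 5(a).

As long as $\delta_{k+1}>\varepsilon$, (21) gives

$$t_{k+1}\ge c\min\{\varepsilon^{r_*},\ \sqrt\varepsilon\,t_k^2\}.$$

The numbers $X_k:=\max\{0,\ln(1/t_k)\}$ therefore satisfy $X_{k+1}\le2X_k+C\ln(1/\varepsilon)$. Hence, until the residual reaches $\varepsilon$,

$$X_k\le C2^k\ln(1/\varepsilon)\le C\varepsilon^{-\gamma}\ln(1/\varepsilon).$$

Summing the counts in Lemma 13 proves the upper bound. The limit follows by combining it with (8). □

### 5.2. Polynomial Complexity and Local Q-Quadratic Convergence

**Theorem 15.** *Suppose that Assumption 1 holds, and use either version of Algorithm 1 with*

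$$t_k=\min\{\kappa\delta_k^r,\ t_0\bar\eta^k\}\qquad(k\ge1).$$

(a) *We have $N(\varepsilon)\le C\varepsilon^{-5r_*}\ln^2(1/\varepsilon)$.*

(b) *Suppose that $r\ge2$, the run is infinite, and every accumulation point of $\{\nabla H_{t_k}(v^{(k)})\}$ is nonsingular. Then $v^{(k)}$ converges Q-quadratically to a solution, and eventually each outer iteration consists of one full step.*

*Proof.* Part (a) follows from Lemma 13 and (21).

For (b), let $v^*$ be an accumulation point of $\{v^{(k)}\}$. It is a solution because $\delta_k\to0$. Put $S(x,y):=(x^2+y^2)^{1/2}$. By (F2), $S$ is Lipschitz and strongly semismooth. The same is therefore true of the composition

$$(t,x,y)\longmapsto u_t=S\big(S(x,y),\sqrt2\,te\big).$$

For $t>0$, its derivative with respect to $t$ has norm at most $\sqrt2$ in each block. Strong semismoothness at $(0,v^*)$ thus gives, for $v$ near $v^*$ and small $t>0$,

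$$\|H_t(v)-\nabla H_t(v)^\top(v-v^*)\|\le C(\|v-v^*\|^2+t).\tag{22}$$

The matrices $\nabla H_{t_k}(v^{(k)})$ are bounded, and by hypothesis so are their inverses. Take $k$ large with $v^{(k)}$ close to $v^*$, and let $d$ be the Newton direction there. Since $t_k\le\kappa\delta_k^r\le C\|v^{(k)}-v^*\|^2$, (22) yields

$$\|v^{(k)}+d-v^*\|\le C\|v^{(k)}-v^*\|^2.$$

Consequently, $\|v^{(k)}-v^*\|\le2\|d\|\le C\delta_k$, and

$$\|H_{t_k}(v^{(k)}+d)\|\le C\delta_k^2\le C\eta^{2k}\le\beta_k.$$

Step 2.2 accepts the first step. The new iterate is closer to $v^*$, so the argument repeats. □

## 6. Conclusion

Within the scheme of [6], no Jacobian consistent parameter rule admits a polynomial bound in $1/\varepsilon$ under Assumption 1, even for a fixed $C^\infty$ problem. For the full-step version, the best worst-case growth among consistent rules is $\exp(\varepsilon^{-\gamma+o(1)})$. Deleting the consistency term gives a polynomial bound and retains quadratic convergence under the same local assumptions.

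We have not proved a matching upper bound for rule (3) with the exit in Step 2.4, and we do not claim that the exponent $5r_*$ is sharp. The lower bound uses a nonanalytic map $F$ and the line search of Algorithm 1. It does not cover affine problems or the differently globalized and regularized methods of [2–4].
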